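# Distribution-Free Limits of Inference on the Markowitz Portfolio

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence sets for the Markowitz portfolio, $\nu_*=\Sigma^{-1}\mu$, are studied which must keep their level, at the given sample size, for all i.i.d. returns with finite fourth moments. At every distribution, such a set must cover each point of the ellipsoid $\nu^\top\Sigma\nu<\nu^\top\mu$ with its nominal probability. Thus intervals for a weight cannot shrink below $\frac12\big(\nu_{*,j}\pm\zeta_*\sqrt{(\Sigma^{-1})_{jj}}\big)$, nor intervals for the maximal squared signal-noise ratio below $[0,\zeta_*^2]$.

These limits are shown to be exact. Intervals are constructed which are valid for every distribution with finite invertible covariance, and which converge to the limits under two conditions. Standardized portfolio returns must have uniformly bounded moments of some order above two. The second moment matrix of all but a fixed fraction of the sample must dominate a fixed multiple of its population value. The conditions hold for multivariate $t$ returns with more than two degrees of freedom whenever the ratio of assets to observations has a limit below one. For Gaussian returns and a limit above one, intervals for $\zeta_*^2$ must be unbounded with probability bounded away from zero. No rate of convergence is claimed.

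## 1 Introduction

Suppose the returns $x$ of $p$ assets have mean $\mu$ and invertible covariance $\Sigma$. The Markowitz portfolio and its squared signal-noise ratio are

$$\nu_*=\Sigma^{-1}\mu,\qquad \zeta_*^2=\mu^\top\Sigma^{-1}\mu. \tag{1}$$

One would like error bars for both from $n$ i.i.d. observations. Britten-Jones supplied exact tests on the weights for Gaussian returns. [2] Pav observed that $\nu_*$, $\zeta_*^2$ and $\Sigma^{-1}$ can all be read off the inverse of one second moment matrix, $\Theta$. From this he obtained Wald intervals of width $O(n^{-1/2})$, requiring nothing beyond finite fourth moments. [12] That guarantee is a limit for each fixed distribution. This paper asks how much of it can be had at a given $n$, for all of these distributions at once.

For a mean, none of it can. Bahadur and Savage showed that an outlier too rare to appear in the sample can move the mean anywhere. [1] Donoho showed that some functionals, which can be moved far in only one direction, still admit one-sided bounds. [5] A Markowitz weight is of a third kind. Unseen outliers can move it in both directions, but only by a finite amount.

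Here I find that amount exactly. At any distribution, the data cannot exclude any given portfolio in an ellipsoid whose diameter runs from $0$ to $\nu_*$ (Theorem 2.3). The ellipsoid does not shrink with $n$. Its geometry is that of Chamberlain and Leamer's bounds on posterior means, with hidden covariance in place of prior precision. [3]

The proof of this lower bound is short. The work lies in showing that nothing else can be hidden, even among proportionally many assets. I construct a matrix upper bound on any block of $\Theta^{-1}$ of fixed size, valid for all distributions with two moments (Theorem 3.4). It is asymptotically exact given uniformly bounded moments of order $2+\delta$ and a lower bound on the sample second moment matrix. The resulting intervals attain the lower bound. For normal scale mixtures with a fixed mixing law having such a moment, this holds whenever $\limsup p/n<1$. For Gaussian returns that threshold is sharp (Theorem 4.3).

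The closest earlier work is that of Müller, Luo and Barber, on distribution-free lower bounds for the least risk in a model class. [11] These apply here, since $1/(u^\top\Theta^{-1}u)$ is the least risk of a linear regression. Their bounds for linear models do not exceed the in-sample risk, which for Gaussian data is too small by the factor $1-p/n$. They also prove impossibility for $p\gg n$. Theorem 3.4 removes the factor, and treats several directions $u$ at once, which is what yields two-sided intervals for weights. It places no condition on the leverages of the observations. This matters for elliptical returns, where El Karoui showed that the Gaussian correction is the wrong one. [6]

The construction estimates an inverse through products of independent sample matrices. I take this idea from Kong and Valiant, and from work on higher order influence functions. [9, 10] The guarantees there assume a well-behaved distribution, whereas coverage here must hold for all distributions.

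## 2 The augmented second moment

Following Pav, let $\tilde x=(1,x^\top)^\top$, of dimension $d=p+1$, and let $\Theta=\mathrm E\,\tilde x\tilde x^\top$. With $J=[\,-\mu\ \ \ \mathrm I\,]$, block inversion gives

$$\Pi:=\Theta^{-1}-e_1e_1^\top=J^\top\Sigma^{-1}J=\begin{bmatrix}\zeta_*^2&-\nu_*^\top\\-\nu_*&\Sigma^{-1}\end{bmatrix}\succeq0. \tag{2}$$

All laws $P$ of $x$ are assumed to have finite, invertible covariance. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the semidefinite order.

For fixed $u,v\in\mathbb R^d$ the target of inference is $\psi(P)=u^\top\Pi v$. Define

$$I(P)=\frac12\Big[\,\psi-\sqrt{u^\top\Pi u\;v^\top\Pi v},\ \ \psi+\sqrt{u^\top\Pi u\;v^\top\Pi v}\,\Big]. \tag{3}$$

Taking $u=v=e_1$ gives $\psi=\zeta_*^2$ and $I(P)=[0,\zeta_*^2]$. Taking $u=-e_{j+1}$ and $v=e_1$ gives the weight $\psi=\nu_{*,j}$, with endpoints $\frac12\big(\nu_{*,j}\pm\zeta_*\sqrt{(\Sigma^{-1})_{jj}}\big)$. Also define the open ellipsoid

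$$\mathcal E(P)=\{\nu:\nu^\top\Sigma\nu<\nu^\top\mu\}=\big\{\nu:(\nu-\tfrac12\nu_*)^\top\Sigma(\nu-\tfrac12\nu_*)<\tfrac14\zeta_*^2\big\}.$$

### 2.1 Hidden covariance

**Definition 2.1 (Honesty).** A confidence set based on $n$ observations, possibly randomized, is *honest* if it covers its target with probability at least $1-\alpha$ under every law with finite fourth moments.

**Lemma 2.2.** For any $P$, any matrix $A\succeq0$, and any $\epsilon\in(0,1)$, there is a law $Q$ with mean $\mu$, covariance $\Sigma+A$, and moments of all orders, such that $P^n$ and $Q^n$ are within $n\epsilon$ in total variation.

*Proof.* Let $P_1$ be $P$ conditioned on a ball of probability at least $1-\epsilon$. Then $P=(1-\epsilon)P_1+\epsilon P_2$ for some probability measure $P_2$. Replace $P_2$ by the Gaussian with the same mean and with covariance larger by $A/\epsilon$. $\square$

### 2.2 The lower bound

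**Theorem 2.3.** For all $n$, $p$ and $P$, the following hold under $P$.

1. An honest set for $\nu_*$ contains each given point of $\mathcal E(P)$ with probability at least $1-\alpha$.
2. An honest set for $\psi$ contains each given interior point of $I(P)$ with probability at least $1-\alpha$. Its expected length is at least $1-\alpha$ times the length of $I(P)$. If it is an interval, it contains the whole interior of $I(P)$ with probability at least $1-2\alpha$.

*Proof.* Apply honesty to the law $Q$ of Lemma 2.2, and let $\epsilon\to0$. Under $P$, the set then covers the value of the target at $(\mu,\Sigma+A)$ with probability at least $1-\alpha$.

Given $\nu\in\mathcal E(P)$, put $r=\mu-\Sigma\nu$, so that $r^\top\nu>0$. Then $A=rr^\top/(r^\top\nu)$ satisfies $(\Sigma+A)\nu=\mu$. This proves the first claim.

The value of $\psi$ at $(\mu,\Sigma+A)$ is $(Ju)^\top(\Sigma+A)^{-1}Jv$. By the same argument, $(\Sigma+A)^{-1}Jv$ takes every value in $\{\nu:\nu^\top\Sigma\nu<\nu^\top Jv\}$. The image of this ellipsoid under $\nu\mapsto(Ju)^\top\nu$ contains the interior of $I(P)$. The bound on length follows by Fubini's theorem. For the last statement, take a union bound over two interior points and let them tend to the endpoints. $\square$

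**Corollary 2.4.**

1. A test of $\nu_{*,j}=0$ with level $\alpha$ over all laws with four moments has power at most $\alpha$ at $P$, unless $\mu$ is a multiple of the $j$th coordinate vector.
2. For fixed $p$, the worst case coverage of the Wald interval for $\nu_{*,j}$ or $\zeta_*^2$, over laws with four moments, tends to zero as $n\to\infty$.
3. For any nonzero portfolio $\hat\nu$ built from the data, an honest lower confidence limit on $\hat\nu^\top\mu/\sqrt{\hat\nu^\top\Sigma\hat\nu}$ is nonpositive with probability at least $1-\alpha$.

*Proof.* In the first case zero is interior to $I(P)$, by Cauchy–Schwarz. So $P^n$ is a total variation limit of null laws.

For the second, fix a Gaussian $P$ with $\mu\neq0$, and an interior point of $I(P)$ other than $\psi(P)$. The worst case coverage is at most the probability under $P$ of covering that point, which tends to zero.

For the third, take $A=s\Sigma$. The target is then at most $\zeta_*/\sqrt{1+s}$. Let $s\to\infty$. $\square$

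## 3 Attaining the lower bound

### 3.1 Intervals from matrix bounds

Let $V$ be a nonrandom $d\times k$ matrix of rank $k$, and put $\Omega=V^\top\Theta^{-1}V$. We seek a statistic $\hat\Omega$ with $\Omega\preceq\hat\Omega$. The value $\hat\Omega=\infty$ is allowed, and counts as a correct bound.

**Lemma 3.1.** Let $u=Va$ and $v=Vb$, and put $\hat\Pi=\hat\Omega-V^\top e_1e_1^\top V$. If $\Omega\preceq\hat\Omega$, then $\psi$ lies in the interval with endpoints

$$\tfrac12\Big(a^\top\hat\Pi b\pm\sqrt{a^\top\hat\Pi a\;b^\top\hat\Pi b}\Big). \tag{4}$$

*Proof.* Since $\Pi\succeq0$, for $t>0$ we have

$$\pm4t\psi\le(tu\pm v)^\top\Pi(tu\pm v)\le(ta\pm b)^\top\hat\Pi(ta\pm b).$$

Divide by $4t$ and take the infimum over $t$. $\square$

When $\hat\Pi$ is infinite or not positive semidefinite, we report the whole line.

A crude bound is easy to find. For $k=1$ it is Theorem 2 of Müller, Luo and Barber. [11]

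**Lemma 3.2.** Let $\hat\Theta$ be the sample second moment matrix of $\tilde x$. For any $P$, with probability at least $1-\alpha$,

$$V^\top\Theta^{-1}\hat\Theta\,\Theta^{-1}V\preceq(k/\alpha)\,\Omega. \tag{5}$$

On this event, $\Omega\preceq(k/\alpha)V^\top\hat\Theta^{-1}V$ whenever $\hat\Theta$ is invertible.

*Proof.* The left side of (5) is positive semidefinite with mean $\Omega$. Multiply on both sides by $\Omega^{-1/2}$ and apply Markov's inequality to the trace. For the second claim, put $b=\Theta^{-1}Vc$. By Cauchy–Schwarz,

$$(c^\top\Omega c)^2=(b^\top Vc)^2\le b^\top\hat\Theta b\cdot c^\top V^\top\hat\Theta^{-1}Vc,$$

and (5) bounds the first factor by $(k/\alpha)\,c^\top\Omega c$. $\square$

So bounded honest intervals for the weights exist as soon as $\hat\Theta$ is invertible, although none exist for the entries of $\mu$.

### 3.2 An asymptotically exact bound

Set $K=\lceil\log\log n\rceil$, with $n$ large enough that $K\ge3$, and

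$$m=\lfloor n/K^2\rfloor,\quad \eta=K^{-1/2},\quad B=\log^3n,\quad \omega=e^{-\sqrt{\log n}},\quad L=\omega^2\sqrt n.$$

The bound is built in three steps.

1. Let $\hat\Theta_0$ be the second moment matrix of the first $n-2Km$ observations. If it is singular, report $\hat\Omega=\infty$. Otherwise put
$$H=V^\top\hat\Theta_0^{-1}V,\qquad U=\hat\Theta_0^{-1/2}VH^{-1/2},$$
so that $U$ has orthonormal columns. For each remaining observation let $y_i=\hat\Theta_0^{-1/2}\tilde x_i$, replaced by zero if $|y_i|^2>n\log n$.

2. Divide the $y_i$ into two *runs*, each of $K$ batches of size $m$. Within a run, let $G_t$ be the average of $y_iy_i^\top$ over batch $t$, and put
$$R_0=U,\qquad R_t=(\mathrm I-\eta G_t)R_{t-1},\qquad N=\eta\sum_{t=0}^{K-1}R_t.$$
The run *passes* if, for every $t$, we have $\|G_t\|\le B$ and $|R_{t-1}^\top y_i|\le L$ for all $i$ in batch $t$. Unless both runs pass, report $\hat\Omega=\infty$.

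3. Mark the second run by $\sharp$. Let $S$ and $T$ be the symmetric parts of $N^\top(U-R_K^\sharp)$ and $R_K^\top R_K^\sharp$. Report
$$\hat\Omega=\frac{H^{1/2}\,(S+T/\eta+\eta\mathrm I)\,H^{1/2}}{1-\sqrt\eta}. \tag{6}$$

Each run is a noisy iterative solution of a linear system, with residual $R_K$. The noise in one run is large, but it drops out of inner products with the other run. The checks in step 2 make this true for every law. For $V=e_1$, the proof amounts to finding an approximate stochastic discount factor, whose second moment bounds $1+\zeta_*^2$ as in Hansen and Jagannathan. [7]

**Definition 3.3 (Regularity).** A sequence of laws $P_n$, on $p_n$ assets, is *regular* if for some $\delta>0$

$$\sup_n\,\sup_{a\ne0}\frac{\mathrm E|a^\top\tilde x|^{2+\delta}}{(a^\top\Theta a)^{1+\delta/2}}<\infty,\qquad \Pr\Big\{\frac1n\sum_{i\le(1-\delta)n}\tilde x_i\tilde x_i^\top\succeq\delta\,\Theta\Big\}\to1. \tag{7}$$

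**Theorem 3.4.** Fix $k$, and define $\hat\Omega$ by (6).

1. There is a sequence $\varepsilon_n\to0$, depending only on $k$, such that $\Pr\{\Omega\preceq\hat\Omega\}\ge1-\varepsilon_n$ for every $p$, every $V$, and every law with finite invertible covariance.
2. Along any regular sequence of laws, and for any choice of the matrices $V$, we have $\hat\Omega\preceq(1+o_P(1))\,\Omega$.

The proof is in the appendix. Regularity is used only for the second part.

**Corollary 3.5.** There is an honest interval for $\psi$ whose endpoints, along any regular sequence, differ from those of $I(P_n)$ by

$$o_P\Big(\sqrt{u^\top\Theta^{-1}u\;v^\top\Theta^{-1}v}\Big).$$

For fixed $p$, there is an honest set for $\nu_*$ which converges in probability to the closure of $\mathcal E(P)$, at every $P$ with $\mu\ne0$ and a finite moment of order above two. Both keep their level for all laws with two moments.

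*Proof.* Let the columns of $V$ be a basis for the span of $u$ and $v$. Use the interval (4), with the bound (6) when $\varepsilon_n\le\alpha$, and with the bound of Lemma 3.2 otherwise. Along a regular sequence, $0\preceq\hat\Pi-V^\top\Pi V\preceq o_P(1)\Omega$ with probability tending to one. Also $V^\top\Pi V\preceq\Omega$. Now compare (4) with (3).

For the second claim take $V=\mathrm I$; the constant sequence $P$ is regular by Lemma 3.6 below. Lemma 3.1 bounds $w^\top\nu_*$ for all $w$ at once. The upper endpoints form the support function of an ellipsoid, which converges to the closure of $\mathcal E(P)$ because $\hat\Pi\to\Pi$. $\square$

**Caution.** The tuning constants are chosen for the proof, and the convergence is far too slow for practical use. The purpose of Corollary 3.5 is to show that Theorem 2.3 cannot be strengthened at regular laws.

**Lemma 3.6.** A sequence of laws is regular in either of the following cases.

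1. The moment bound in (7) holds, and $\limsup p/n$ is below a positive constant depending only on that bound and on $\delta$. This includes every fixed law with a finite moment of order above two.
2. $\limsup p/n<1$ and $x=\mu+s\Sigma^{1/2}g$. Here $g$ is standard normal, and $s>0$ is independent of $g$, with a fixed law satisfying $\mathrm Es^2=1$ and $\mathrm Es^{2+\delta}<\infty$.

*Proof.* Both conditions in (7) survive a decrease of $\delta$, so they may be checked separately.

The first case is the small ball argument of Koltchinskii and Mendelson. [8] By the Paley–Zygmund inequality, each event $\{(a^\top\tilde x)^2\ge a^\top\Theta a/2\}$ has probability at least some $c_1>0$. These events form a class of VC dimension $O(d)$. Their frequencies in the first half of the sample are therefore uniformly within $C\sqrt{d/n}+o_P(1)$ of their probabilities. [14, Section 8.3] Once this error is below $c_1/2$, the sum in (7) is at least a constant multiple of $\Theta$.

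In the second case, affine invariance lets us take $\mu=0$ and $\Sigma=\mathrm I$. The moment bound follows from Minkowski's inequality. Choose $\delta$ and $s_0$ small. Then, with probability tending to one, $n'\ge c_2n$ of the first $(1-\delta)n$ observations have $s_0\le s_i\le1/s_0$, where $c_2>\limsup p/n$. Collect their $g_i^\top$ as the rows of $G$, and their $1/s_i$ in a vector $h$. Over these observations,

$$\sum_i(a_0+s_i\,a^\top g_i)^2\ge s_0^2\,|a_0h+Ga|^2.$$

The singular values of an $l\times p$ standard Gaussian matrix, $l\ge p$, lie within $\sqrt p+t$ of $\sqrt l$, except with probability $2e^{-t^2/2}$. [4] Apply this to $G$, and to its projection orthogonal to $h$. For some $c_3>0$, with probability tending to one,

$$|a_0h+Ga|\ge\max\big\{c_3\sqrt n\,|a|,\ \ s_0\sqrt{n'}\,|a_0|-3\sqrt n\,|a|\big\}$$

for all $(a_0,a)$. The right side is at least a constant times $\sqrt n\,(|a_0|+|a|)$. $\square$

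## 4 Extensions

### 4.1 Bounded kurtosis

One may escape Theorem 2.3 by assuming a numerical bound on the kurtosis. The width of the interval then depends on the assumed bound, even if the returns are in fact Gaussian.

**Theorem 4.1.** Suppose a confidence set for $\psi$ need only keep its level over laws under which every portfolio has kurtosis at most $3\kappa$, where $\kappa>1$. At Gaussian $P$, its expected length is at least $(1-2\alpha)\lambda$ times the length of $I(P)$, where

$$\lambda=\min\big\{1,\sqrt{(\kappa-1)\alpha/n}\big\}.$$

*Proof.* Given $A\succeq0$, define $A'$ by $(\Sigma+A')^{-1}=(1-\lambda)\Sigma^{-1}+\lambda(\Sigma+A)^{-1}$. Then $0\preceq A'\preceq\lambda(\Sigma+A')$. Put $\epsilon=\alpha/n$ and

$$Q=(1-\epsilon)\,\mathcal N(\mu,\Sigma)+\epsilon\,\mathcal N(\mu,\Sigma+A'/\epsilon).$$

Under $Q$, a portfolio $w$ has kurtosis

$$3+3\,\frac{1-\epsilon}{\epsilon}\Big(\frac{w^\top A'w}{w^\top(\Sigma+A')w}\Big)^2\le3+\frac{3\lambda^2}{\epsilon}\le3\kappa.$$

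Hence $\psi(Q)$ is covered under $P$ with probability at least $1-2\alpha$. As $A$ varies, $\psi(Q)$ fills the interior of $(1-\lambda)\psi(P)+\lambda I(P)$. $\square$

### 4.2 Limited liability

Lemma 2.2 uses unbounded losses. For long-short portfolios, rare gains suffice.

**Theorem 4.2.** Restrict both $P$ and the requirement of honesty to laws with four moments and with all returns at least $-1$. Suppose $\nu\in\mathcal E(P)$ has a positive entry and a negative entry. Then an honest set for $\nu_*$ meets any given neighborhood of $\nu$ with probability at least $1-\alpha$.

*Proof.* Put $r=\mu-\Sigma\nu$. There is a vector $g$ with positive entries and $g^\top\nu=0$. Scale it up until both vectors

$$a_\pm=\sqrt{2/(r^\top\nu)}\;(g\pm r/2)$$

have positive entries. Then $A=a_+a_+^\top+a_-a_-^\top$ satisfies $A\nu=r$. Mix $P$ with an atom of mass $\epsilon$ at each of $a_\pm/\sqrt\epsilon$. As $\epsilon\to0$, the mixture tends to $P$ in total variation, while its mean and covariance tend to $\mu$ and $\Sigma+A$. Its Markowitz portfolio therefore tends to $\nu$. $\square$

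### 4.3 More assets than observations

The second condition in (7) cannot simply be dropped. The following uses the hidden hyperplane of Müller, Luo and Barber, adapted to portfolio weights. [11, Section 4.2]

**Theorem 4.3.** Let $P$ be Gaussian, with $p\ge n+4$. An honest set for $\zeta_*^2$, or for $w^\top\nu_*$ with $w$ not a multiple of $\mu$, is unbounded with probability at least

$$(1-\alpha)^2\sqrt{\frac{p-n-3}{p-2}}.$$

*Proof.* By a linear change of variables take $\Sigma=\mathrm I$. Choose a subspace of dimension $p-1$ which is orthogonal to $\mu$ but not to $w$, and let $h$ be uniform on its unit sphere. Put

$$Q_h=\mathcal N\big(\mu+\sqrt\sigma\,h,\ \mathrm I-(1-\sigma^2)hh^\top\big).$$

This law has $\nu_*=\mu+\sigma^{-3/2}h$ and $\zeta_*^2=|\mu|^2+1/\sigma$. For almost every $h$, both targets diverge as $\sigma\to0$.

The likelihood ratio $\ell_h=dQ_h/dP$ depends only on $h^\top x$. Let $h'$ be an independent copy of $h$, and put $\rho=h^\top h'$. Under $P$, the joint density of $(h^\top x,h'^\top x)$ at $(s,s')$, divided by the product of its marginals, is

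$$\frac1{\sqrt{1-\rho^2}}\exp\frac{2\rho ss'-\rho^2(s^2+s'^2)}{2(1-\rho^2)}\le\frac{e^{(s^2+s'^2)/4}}{\sqrt{1-\rho^2}}.$$

Integrate against independent $s,s'\sim\mathcal N(\sqrt\sigma,\sigma^2)$. This gives $\mathrm E_P\,\ell_h\ell_{h'}\le(1+o(1))(1-\rho^2)^{-1/2}$ as $\sigma\to0$, uniformly in $\rho$.

Now $\rho^2$ is Beta$\big(\frac12,\frac{p-2}2\big)$. So the likelihood ratio of the mixture of the $Q_h^n$ has second moment at most $1+o(1)$ times

$$\mathrm E(1-\rho^2)^{-n/2}=\frac{\Gamma(\frac{p-n-2}2)\,\Gamma(\frac{p-1}2)}{\Gamma(\frac{p-n-1}2)\,\Gamma(\frac{p-2}2)}\le\sqrt{\frac{p-2}{p-n-3}},$$

where the inequality is by log-convexity of the gamma function.

For any fixed $r$, the honest set contains a point outside $[-r,r]$ with mixture probability at least $1-\alpha-o(1)$. Apply Cauchy–Schwarz, let $\sigma\to0$, and then let $r\to\infty$. $\square$

### 4.4 Conditional expectation

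In Pav's conditional model, $\tilde x$ stacks a vector of features on the returns, and the Markowitz coefficient is minus an off-diagonal block of $\Theta^{-1}$. [12] Suppose the first feature is the constant one. Take that block as the definition of the coefficient, without assuming that the conditional mean is linear. Each entry is then of the form $u^\top\Pi v$, so Theorem 2.3 and Corollary 3.5 apply to it unchanged.

## 5 Examples

### 5.1 Uncorrelated assets

Take $p$ uncorrelated Gaussian assets with unit variance and common mean $s>0$. Each weight equals $s$, and the endpoints of $I(P)$ are $s(1\pm\sqrt p)/2$. For one asset, the best honest interval tends to $[0,s]$. For one hundred assets it tends to $[-4.5s,\,5.5s]$, however long the history.

### 5.2 Large universes

Let $p/n\to1/2$, with $\zeta_*$ fixed. For Gaussian returns, the plug-in estimate of $\zeta_*^2$ tends to $2\zeta_*^2+1$. [6] An upper limit that merely inflates this estimate can do no better, while the interval of Corollary 3.5 tends to $[0,\zeta_*^2]$. It has the same limit for multivariate $t$ returns with three degrees of freedom, which have no fourth moment.

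## A Proofs

Put $M=(1+2B)^K$ and $L_1=\omega\sqrt n$. Write $X\lesssim Y$ if $X\le CM^CY$ for all $n\ge C$, where $C$ depends only on $k$. In the proof of the second part, $C$ may also depend on the regular sequence. The numbers $K$, $B$, $1/\eta$ and $n/m$ are all $\lesssim1$. Since $\log M=O((\log\log n)^2)$, we have $M^C\omega^c\to0$ for all fixed $C,c>0$.

### Proof of Theorem 3.4, part 1

**Conditioning.** Condition on the first block of observations, and suppose $\hat\Theta_0$ is invertible. Let $y$ be a fresh transformed observation, and let $\mathrm E_y$ and $\Pr_y$ refer to $y$ alone. Put

$$\Gamma_0=\hat\Theta_0^{-1/2}\,\Theta\,\hat\Theta_0^{-1/2},\qquad \Gamma=\mathrm E_y\,yy^\top\preceq\Gamma_0.$$

For $c\in\mathbb R^k$ define

$$b=\Gamma_0^{-1}Uc=\hat\Theta_0^{1/2}\Theta^{-1}VH^{-1/2}c,\qquad \theta=b^\top Uc=b^\top\Gamma_0b=c^\top H^{-1/2}\Omega H^{-1/2}c.$$

Apply (5) to $\hat\Theta_0$. Except on a set of first blocks of probability at most $k\sqrt\eta$,

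$$|b|^2\le\eta^{-1/2}\,\theta\quad\text{for all }c. \tag{8}$$

We assume (8), and show that the conditional probability of an incorrect bound tends to zero uniformly.

**Reductions.** Suppose $\|\Gamma\|>2B$, and let $e$ be a unit leading eigenvector of $\Gamma$. The variable $(e^\top y)^2$ has mean $\|\Gamma\|$ and variance at most $\|\Gamma\|\,n\log n$. By Chebyshev's inequality,

$$\Pr\{\|G_1\|\le B\}\le\frac{2n\log n}{mB}\to0.$$

So the procedure reports $\infty$ with probability tending to one. We may therefore assume $\|\Gamma\|\le2B$.

For one run, let $\mathcal G$ be the event that it passes and that

$$\Pr\nolimits_y\{|R_t^\top y|>L\}\le B/m\quad\text{for }0\le t<K.$$

The matrix $R_t$ is independent of batch $t+1$. Hence a run passes outside $\mathcal G$ with probability at most $K(1-B/m)^m\le Ke^{-B}$. If $\Pr(\mathcal G)<\omega^{1/4}$, the procedure again reports $\infty$ with probability tending to one. We may therefore assume $\Pr(\mathcal G)\ge\omega^{1/4}$.

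Let $\bar{\mathrm E}$ denote expectation given that both runs lie in $\mathcal G$. The runs remain independent and identically distributed under this conditioning. Write $\bar R_t=\bar{\mathrm E}R_t$ and $\bar N=\bar{\mathrm E}N$. On $\mathcal G$ we have $\|R_t\|\le M$.

**One step of a run.** Define $\phi_t(y)=R_t^\top y\;1\{|R_t^\top y|\le L\}$. On $\mathcal G$, Cauchy–Schwarz gives, for $t<K$,

$$\mathrm E_y|R_t^\top y-\phi_t(y)|\le\sqrt{2kB}\,M\sqrt{B/m}\lesssim n^{-1/2}. \tag{9}$$

Fix $v\in\mathbb R^d$. On $\mathcal G$, the vector $R_{t-1}^\top G_tv$ equals the average of $\phi_{t-1}(y_i)\,y_i^\top v$ over batch $t$. Given the earlier batches, and before conditioning on $\mathcal G$, these terms are i.i.d. with second moment at most $2BL^2|v|^2$. Therefore

$$\bar{\mathrm E}\,\Big|R_{t-1}^\top G_tv-\mathrm E_y\big[\phi_{t-1}(y)\,y^\top v\big]\Big|\le\frac{L\sqrt{2B/m}}{\Pr(\mathcal G)}\,|v|\lesssim\omega^{7/4}|v|. \tag{10}$$

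The key step is to move the truncation from the random $R_{t-1}$ to the nonrandom $v$. Define

$$\Psi(v)=\mathrm E_y\big[y\,y^\top v\;1\{|y^\top v|\le L_1|v|\}\big],$$

which satisfies $|\Psi(v)|\le2B|v|$. Split according to whether $|y^\top v|>L_1|v|$. On $\mathcal G$ this gives

$$\Big|\mathrm E_y\big[\phi_{t-1}(y)\,y^\top v\big]-R_{t-1}^\top\Psi(v)\Big|\le L\,\frac{2B|v|}{L_1}+L_1|v|\;\mathrm E_y|R_{t-1}^\top y-\phi_{t-1}(y)|\lesssim\omega|v|. \tag{11}$$

Here we used (9), and $L/L_1=L_1/\sqrt n=\omega$.

**Concentration.** Put $\Phi(v)=v-\eta\Psi(v)$. This map is nonlinear but nonrandom, and $|\Phi(v)|\le(1+2B)|v|$. By (10) and (11),

$$\bar{\mathrm E}\,|R_t^\top v-R_{t-1}^\top\Phi(v)|\lesssim\omega|v|.$$

Telescope along the iterates $v,\Phi(v),\Phi^2(v),\dots$ to obtain, for $t\le K$,

$$\bar{\mathrm E}\,|R_t^\top v-U^\top\Phi^t(v)|\lesssim\omega|v|. \tag{12}$$

The vector $U^\top\Phi^t(v)$ is nonrandom, so also $\bar{\mathrm E}\,|(R_t-\bar R_t)^\top v|\lesssim\omega|v|$. Now write

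$$R_s^\top R_t^\sharp-\bar R_s^\top\bar R_t=(R_s-\bar R_s)^\top R_t^\sharp+\bar R_s^\top(R_t^\sharp-\bar R_t).$$

Apply the last bound with $v$ a column of $R_t^\sharp$, which is independent of the first run, and then with $v$ a column of $\bar R_s$. Both terms have mean norm $\lesssim\omega$. Writing $\operatorname{sym}$ for the symmetric part, we conclude that

$$\bar{\mathrm E}\,\big\|S-\operatorname{sym}\bar N^\top(U-\bar R_K)\big\|+\bar{\mathrm E}\,\big\|T-\bar R_K^\top\bar R_K\big\|\lesssim\omega. \tag{13}$$

**The certificate.** Define a function with values in $\mathbb R^k$, and a $d\times k$ matrix, by

$$F(y)=\eta\sum_{t=0}^{K-1}\bar{\mathrm E}\,\phi_t(y),\qquad \Delta=U-\mathrm E_y\big[yF^\top\big].$$

Note that $|F|\le KL$. Since $U-R_K=\eta\sum_{t=1}^KG_tR_{t-1}$, summing (10) gives $|(\Delta-\bar R_K)^\top v|\lesssim\omega|v|$ for every $v$. That is,

$$\|\Delta-\bar R_K\|\lesssim\omega.$$

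By (9), $\mathrm E_y|F-\bar N^\top y|\lesssim n^{-1/2}$. Hence

$$\big\|\mathrm E_yFF^\top-\bar N^\top(U-\Delta)\big\|=\big\|\mathrm E_y\big[(F-\bar N^\top y)F^\top\big]\big\|\lesssim Ln^{-1/2}=\omega^2.$$

Combine these two bounds with (13):

$$\bar{\mathrm E}\,\big\|S+T/\eta-\mathrm E_yFF^\top-\Delta^\top\Delta/\eta\big\|\lesssim\omega.$$

By Markov's inequality, except with conditional probability $\lesssim\omega$,

$$\mathrm E_yFF^\top+\Delta^\top\Delta/\eta\preceq S+T/\eta+\eta\mathrm I. \tag{14}$$

**Conclusion.** By the definition of $\Delta$, for every $c$,

$$\theta=b^\top Uc=\mathrm E_y\big[(y^\top b)(F^\top c)\big]+b^\top\Delta c.$$

Thus

$$2\theta\le\mathrm E_y(y^\top b)^2+\mathrm E_y(F^\top c)^2+\eta|b|^2+|\Delta c|^2/\eta.$$

The first term is at most $b^\top\Gamma_0b=\theta$. The third is at most $\sqrt\eta\,\theta$, by (8). Using (14) on the other two gives

$$(1-\sqrt\eta)\,\theta\le c^\top(S+T/\eta+\eta\mathrm I)\,c\quad\text{for all }c.$$

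This is the statement $\Omega\preceq\hat\Omega$. Every exceptional probability above tends to zero at a rate depending only on $k$. $\square$

### Proof of Theorem 3.4, part 2

With probability tending to one, $\hat\Theta_0\succeq\delta\Theta$ and (8) holds. Condition on such a first block. Then $d\le n$ and $\Gamma\preceq\Gamma_0\preceq\mathrm I/\delta$. The moment bound in (7) gives $\mathrm E_y|y^\top v|^{2+\delta}\le C|v|^{2+\delta}$ for all $v$.

**Truncation.** An observation is replaced by zero with probability at most $\operatorname{tr}\Gamma_0/(n\log n)\le1/(\delta\log n)$. By Hölder's inequality and the moment bound,

$$0\preceq\Gamma_0-\Gamma\preceq\gamma\,\Gamma_0,\qquad \gamma=O\big((\log n)^{-\delta/(2+\delta)}\big)=o(\eta). \tag{15}$$

**The runs pass.** We use the matrix Chernoff bound. [13] Suppose independent positive semidefinite $d\times d$ matrices each have norm at most $r$, and the mean of their sum has norm at most $a$. Then for $s\ge ea$, the sum has norm at least $s$ with probability at most $d\,(ea/s)^{s/r}$.

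Taking $r=(n\log n)/m$, $a=1/\delta$ and $s=B$ gives, for large $n$,

$$\Pr\{\|G_t\|>B\}\le n\exp\big(-\log^2n/(2K^2)\big).$$

Given that the earlier batches pass, $\|R_{t-1}\|\le M$. The probability that some $|R_{t-1}^\top y_i|$ in batch $t$ exceeds $L$ is then

$$\lesssim nL^{-2-\delta}=n^{-\delta/2}\omega^{-4-2\delta}.$$

Both bounds tend to zero after summing over $t$. So $\Pr(\mathcal G)\to1$, and (12) and (13) apply.

**The limits of $S$ and $T$.** By Cauchy–Schwarz and the moment bound,

$$|\Psi(v)-\Gamma v|\le CL_1^{-\delta/2}|v|\lesssim\omega|v|.$$

Put $D=\mathrm I-\eta\Gamma$, so that $0\preceq D\preceq\mathrm I$ for large $n$. Telescoping gives $|\Phi^t(v)-D^tv|\lesssim\omega|v|$. By (12), $\|\bar R_t-D^tU\|\lesssim\omega$. Since $\eta\sum_{t<K}D^t=\Gamma^{-1}(\mathrm I-D^K)$, it follows from (13) that

$$S+T/\eta=U^\top\Gamma^{-1}(\mathrm I-D^K)^2U+U^\top D^{2K}U/\eta+o_P(1), \tag{16}$$

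with the error in operator norm.

Evaluate each term as a quadratic form at $c$. By (15), the first is at most $c^\top U^\top\Gamma^{-1}Uc\le\theta/(1-\gamma)$.

For the second, note that $\|D^K\Gamma\|\le1/(\eta K)=\eta$. Since $Uc=\Gamma_0b$, for large $n$

$$|D^KUc|\le|D^K\Gamma b|+|(\Gamma_0-\Gamma)b|\le(\eta+\gamma/\delta)|b|\le2\eta|b|.$$

By (8), the second term is thus at most $4\eta|b|^2\le4\sqrt\eta\,\theta$.

Finally, $|c|^2=|Uc|^2\le\theta/\delta$. So the error in (16) and the term $\eta\mathrm I$ together contribute $o_P(1)\,\theta$, uniformly in $c$. Therefore

$$S+T/\eta+\eta\mathrm I\preceq(1+o_P(1))\,H^{-1/2}\Omega H^{-1/2},$$

and the claim follows from (6). $\square$
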